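\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A Tangent Line Proof that the Convex Upper Bound
on a Mixture Likelihood is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the components of a mixture are chosen from a finite list, the
best likelihood attainable with $K$ components is bounded by the best
likelihood attainable with all of them. Mezuman and Weiss showed that
this convex bound exceeds the log likelihood of the generating mixture
by at most twice a worst-case estimation error, and concluded that it
is asymptotically tight. That conclusion rests on a uniform law of
large numbers over all weight vectors. Is uniform convergence really
needed?

We show that it is not. Their whole theorem follows from one
application of $\log t\le t-1$. Integrating this inequality gives the
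finite sample bound. Averaging it over the data gives tightness, by
the ordinary law of large numbers applied once per component. The
proof needs no covering argument and no condition on the component
densities, and it also works when the worst-case estimation error is
infinite.
\end{abstract}

\section{Introduction}

A run of EM returns a mixture model, but it does not say whether a
much better one exists. Mezuman and Weiss~\cite{MW} proposed a
certificate for the case where the $K$ components are selected from
$M$ candidates: allow weight on every candidate and solve the
resulting convex problem. Their main theorem concerns data drawn from
a mixture of $K$ candidates, and it makes two claims. First, the bound
exceeds the log likelihood of the true mixture by at most $2EE$, where
$EE$ is the largest deviation of the log likelihood from its mean over
all weight vectors. Second, the gap vanishes as the sample grows.

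The first claim takes one line, and the work lies in the second.
In~\cite{MW} it is deduced from $EE\to0$, which is quoted as standard.
The variance calculation offered there treats one weight vector at a
time, whereas $EE$ is a supremum over a continuum. A complete proof
along these lines needs a {\em uniform} law of large numbers
(e.g.~\cite{Jennrich}). One finds an integrable envelope for the log
densities, controls their local oscillation by dominated convergence,
extracts a finite cover of the simplex, and applies the ordinary law
on each piece. This succeeds for Gaussians. For uniform components,
which~\cite{MW} also allows, $EE\to0$ can be false
(section~\ref{sec:example}).

Other tools are available for such limits. The consistency proofs of
Wald, Kiefer and Wolfowitz, and Pfanzagl, streamlined by
Chen~\cite{Chen}, handle far more general mixtures, using local
suprema, Fatou's lemma and a finite cover. Van de Geer~\cite{vdG} and
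Patilea~\cite{Patilea} combine convexity of the model with empirical
process theory. The universal portfolio bound of Cover and
Ordentlich~\cite{CO} compares the maximum of the likelihood with its
average over the simplex, by expanding over label sequences and
evaluating Dirichlet integrals. Markov's inequality and the
Borel--Cantelli lemma then give the limit, and even a rate. All of
these methods cover the simplex or integrate over it. Can we look only
at its $M$ vertices?

An inequality that does this is familiar in optimization. The largest
directional derivative towards a vertex bounds how far a candidate's
log likelihood is from the maximum. This was used by
Lindsay~\cite{Lindsay} for mixtures, by Cover~\cite{Cover} for
portfolios, and by Glancy et al.~\cite{GKG} for quantum tomography. It
is usually evaluated at the current iterate, as a stopping rule. In
this paper we evaluate it at the {\em generating} distribution, where
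each directional derivative is an IID average with nonpositive mean.
Tightness is then immediate. The inequality is classical, and the
finite sample step is that of~\cite{MW}. Our contribution is to remove
the uniform law from the proof.

\section{Problem Formulation}

Let $f_m(x)=\Pr(x;\theta_m)$, $m=1,\dots,M$, be arbitrary probability
densities with respect to a common measure $dx$. For a probability
vector $\pi$ of length $M$ write
\[
p_\pi(x)=\sum_{m=1}^M \pi_m f_m(x).
\]
The data $x_1,x_2,\dots$ are IID with density $p$, and $\E$ denotes
expectation under $p$. We discard the null event that $p(x_i)=0$ for
some $i$, and we set $\log 0=-\infty$.

{\bf Definition:} The sample and population log likelihoods are
\[
LL(\pi)=\frac1N\sum_{i=1}^N\log p_\pi(x_i),\qquad
L(\pi)=\E\log p_\pi .
\]

{\bf Definition:} The convex upper bound and the estimation error are
\begin{align*}
UB(N)&=\sup_\pi LL(\pi),\\
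EE(p,N)&=\sup_\pi\,|LL(\pi)-L(\pi)| .
\end{align*}
To avoid $\infty-\infty$, we leave vectors with $LL(\pi)=-\infty$ out
of the second supremum. This can only decrease $EE$ and strengthen the
theorems. A remaining term counts as $+\infty$ if $\log p_\pi$ is not
integrable under $p$.

\section{An Upper Bound}

We bound the log likelihood ratio by a function that is linear in the
weights. On the set where $p(x)>0$, let
\[
g_m(x)=\frac{f_m(x)}{p(x)}-1 .
\]

{\bf Observation 1:} Each $g_m$ is integrable with $\E g_m\le0$, and
for every $\pi$,
\begin{equation}
\label{eq:tangent}
\log p_\pi(x)-\log p(x)\;\le\;\sum_m \pi_m\, g_m(x).
\end{equation}

{\bf Proof:} The function $g_m+1$ is nonnegative and has mean
$\int_{p>0}f_m\,dx\le1$. Equation~\ref{eq:tangent} is $\log t\le t-1$
at $t=p_\pi(x)/p(x)$. \eop

\subsection{Tightness of Upper Bound}

The following is Theorem~1 of~\cite{MW}, with the limit taken in the
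almost sure sense.

{\bf Theorem 1:} Suppose that $p=p_{\pi^*}$ for a $K$ sparse
probability vector $\pi^*$. Then for every $N$,
\begin{equation}
\label{eq:finite}
UB(N)\le LL(\pi^*)+2EE(p,N),
\end{equation}
and $UB(N)-LL(\pi^*)\to0$ almost surely as $N\to\infty$.

{\bf Proof:} Average equation~\ref{eq:tangent} over the data. A convex
combination of $M$ numbers is at most their maximum, so
\begin{equation}
\label{eq:gap}
0\le UB(N)-LL(\pi^*)\le\max_{1\le m\le M}\frac1N\sum_{i=1}^N g_m(x_i).
\end{equation}
By the strong law of large numbers for each of these $M$ averages, the
right hand side converges almost surely to $\max_m\E g_m\le0$. This
proves the limit.

For equation~\ref{eq:finite} we may assume $EE<\infty$. Take any $\pi$
with $LL(\pi)>-\infty$, so that $L(\pi)$ and $L(\pi^*)$ are finite.
The expectation of equation~\ref{eq:tangent} gives
$L(\pi)\le L(\pi^*)$, and therefore
\begin{align}
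LL(\pi)&\le L(\pi)+EE\le L(\pi^*)+EE\nonumber\\
&\le LL(\pi^*)+2EE.\label{eq:chain}
\end{align}
Take the supremum over $\pi$. \eop

\medskip
What if $p$ is not a mixture of the candidates? Observation~1 never
assumed that it is, so the same proof gives the second theorem
of~\cite{MW}.

{\bf Theorem 2:} Let $p$ be any density and let $\pi^*$ be a
probability vector with $KL(p\|p_{\pi^*})=\epsilon<\infty$. Then
almost surely
\[
UB(N)\le LL(\pi^*)+2EE(p,N)+\epsilon
\]
for every $N$, and $\limsup_N\,(UB(N)-LL(\pi^*))\le\epsilon$.

{\bf Proof:} The function $h=\log(p/p_{\pi^*})$ is integrable with
mean $\epsilon$. In particular $LL(\pi^*)$ is almost surely finite.
Adding $h$ to equation~\ref{eq:tangent} gives
\[
\log p_\pi-\log p_{\pi^*}\le\sum_m\pi_m\,(g_m+h).
\]
Averaging over the data yields equation~\ref{eq:gap} with $g_m+h$ in
place of $g_m$. Since $\E(g_m+h)\le\epsilon$, the strong law gives the
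limit. When $EE<\infty$, taking expectations gives
$L(\pi)\le L(\pi^*)+\epsilon$, which adds $\epsilon$ to the middle
step of equation~\ref{eq:chain}. \eop

\medskip
Three remarks on these theorems are in order.
\begin{itemize}
\item In Theorem~1, the best log likelihood of a $K$ sparse vector
lies between $LL(\pi^*)$ and $UB(N)$. So its distance to the convex
bound also tends to zero.
\item The limits use independence only through the strong law. By
Birkhoff's theorem they hold for any stationary ergodic sequence with
marginal density $p$.
\item The statement in~\cite{MW} that the gap in Theorem~2 approaches
$\epsilon$ must be read as an upper bound, as it is in the text that
introduces it. For $M=K=1$ the gap is zero whatever the value of
$\epsilon$.
\end{itemize}

\section{An Example}
\label{sec:example}

This section is not used in the proofs. It shows that tightness cannot
in general be deduced from equation~\ref{eq:finite}.

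Let $f_1$ and $f_2$ be uniform on $[0,1)$ and $[1,2)$, let
$\pi^*=(\frac12,\frac12)$, and let $a_N$ be the fraction of the data
in $[0,1)$. For $\pi=(t,1-t)$ with $0<t<1$,
\[
LL(\pi)-L(\pi)=\Big(a_N-\frac12\Big)\log\frac{t}{1-t}.
\]
This is unbounded in $t$ unless $a_N=\frac12$. Hence $EE(p,N)=\infty$
for every odd $N$, and equation~\ref{eq:finite} then says nothing. The
right hand side of equation~\ref{eq:gap} is $|2a_N-1|$, which tends to
zero almost surely.

The exact gap here is
\[
a_N\log(2a_N)+(1-a_N)\log(2-2a_N),
\]
and it tends to zero if and only if $a_N\to\frac12$. Theorem~1
therefore contains the strong law for fair coin tosses, so some law of
large numbers is unavoidable.

\section{Discussion}

The proof above has two ingredients: $\log t\le t-1$ and the law of
large numbers for a single integrable random variable. The original
route already needs both, the first to compare cross entropies and the
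second inside the uniform law. The rest of that route (the envelope,
the oscillation estimate and the finite cover) is gone, together with
the integrability assumptions it requires.

The reason is that tightness is a one-sided statement about a concave
function. We do not need to know that the sample log likelihood is
accurate at every weight vector. It lies below its tangent plane at
the true weights, and the height of that plane over the simplex is
controlled by $M$ sample averages.

\begin{thebibliography}{9}

\bibitem{MW}
E.~Mezuman and Y.~Weiss.
A tight convex upper bound on the likelihood of a finite mixture.
arXiv:1608.05275, 2016.

\bibitem{Jennrich}
R.~I. Jennrich.
Asymptotic properties of non-linear least squares estimators.
{\em Ann. Math. Statist.}, 40(2):633--643, 1969.

\bibitem{Chen}
J.~Chen.
Consistency of the MLE under mixture models.
arXiv:1607.01251, 2016.

\bibitem{vdG}
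S.~van de Geer.
Hellinger-consistency of certain nonparametric maximum likelihood
estimators.
{\em Ann. Statist.}, 21(1):14--44, 1993.

\bibitem{Patilea}
V.~Patilea.
Convex models, MLE and misspecification.
{\em Ann. Statist.}, 29(1):94--123, 2001.

\bibitem{CO}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
{\em IEEE Trans. Inform. Theory}, 42(2):348--363, 1996.

\bibitem{Lindsay}
B.~G. Lindsay.
The geometry of mixture likelihoods: a general theory.
{\em Ann. Statist.}, 11(1):86--94, 1983.

\bibitem{Cover}
T.~M. Cover.
An algorithm for maximizing expected log investment return.
{\em IEEE Trans. Inform. Theory}, 30(2):369--373, 1984.

\bibitem{GKG}
S.~Glancy, E.~Knill, and M.~Girard.
Gradient-based stopping rules for maximum-likelihood quantum-state
tomography.
arXiv:1205.4043, 2012.

\end{thebibliography}

\end{document}
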